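# When is regularization necessary? One-sided characterizations of strong convergence for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward–backward and CQ algorithms converge weakly in Hilbert space. Strong convergence is usually obtained by regularization, or by a compactness hypothesis on part of the data. For consistent problems, we show that such hypotheses are necessary when the remaining datum is arbitrary. The forward–backward method converges strongly for every admissible forward operator if and only if the maximal monotone operator is demiregular. For injective $A$, the CQ algorithm converges strongly for every $Q$ if and only if $C$ is boundedly compact, or $A$ is invertible and $C$ has the Kadec–Klee property. We also characterize the pairs $(A,Q)$ for which it converges strongly for every $C$. When these split feasibility criteria fail, a single instance defeats all admissible constant step sizes, their Cesàro means and FISTA, each from an open ball of initial points. The Kadec–Klee property also characterizes the sets for which alternating projections, or the Douglas–Rachford shadows, converge strongly with every second set.

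*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 90C25.

*Key words and phrases.* Split feasibility problem, CQ algorithm, strong convergence, regularization, demiregular operator, Kadec–Klee property.

## 1. Introduction

Throughout, $H,H_1,H_2$ are nonzero real Hilbert spaces, convex sets are nonempty and closed, and linear operators are bounded. We write $P_C$ for the metric projection onto $C$ and $d_C$ for the distance to $C$. A mapping $T:H\to H$ is *averaged* if, for some $\kappa>0$,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(I-T)x-(I-T)y\|^2\qquad(x,y\in H).\tag{1.1}$$

A mapping $F$ is $\frac1L$-*inverse-strongly monotone* ($\frac1L$-ism) if $\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle$ for all $x,y$. The resolvent of a maximal monotone operator $B$ is $J_B=(I+B)^{-1}$. We call $U:H\to H$ *strongly convergent* if $\{U^nx\}$ converges in norm for every $x$.

In 2014, Yu, Lin and Chuang proved the following theorem, stated here for $F$ defined on all of $H$.

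**Theorem 1.1** ([25]). *Let $F$ be $\frac1L$-ism, let $B,G$ be maximal monotone, and suppose that $(F+B)^{-1}0\cap G^{-1}0\neq\emptyset$. Let $0<\rho<2/(L+2)$, and let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Then*

$$x_{n+1}=J_{\rho B}\bigl(I-\rho(F+\beta_nI)\bigr)J_Gx_n\tag{1.2}$$

*converges strongly to the solution of least norm.*

Their main application is the split feasibility problem of Censor and Elfving [12]:

(**SFP**) Find $x\in C$ such that $Ax\in Q$.

Here $C\subset H_1$ and $Q\subset H_2$ are convex, and $A:H_1\to H_2$ is linear and nonzero. Byrne's CQ algorithm [11] iterates

$$U_\rho=P_C\bigl(I-\rho A^*(I-P_Q)A\bigr),\qquad 0<\rho<2/\|A\|^2.\tag{1.3}$$

For $Q=\{b\}$ this is the projected Landweber method [14]. For $A=I$ and $\rho=1$ it is the method of alternating projections. Xu had treated summable regularization.

**Theorem 1.2** ([24]). *If* (**SFP**) *has a solution, $0<\rho<2/\|A\|^2$, $\beta_n\in(0,1)$ and $\sum\beta_n<\infty$, then the sequence $x_{n+1}=P_C((1-\rho\beta_n)x_n-\rho A^*(I-P_Q)Ax_n)$ converges weakly to a solution.*

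The contrast between these theorems raises a question: for which data is regularization needed? The classical conditions that make it unnecessary are the following.

* A fixed point $p$ of $T$ will be called *tight* if $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$ imply $x_n\to p$. This is a pointwise form of Petryshyn's demicompactness [22].
* A maximal monotone $B$ is *demiregular* [1] if $u_n\in Bx_n$, $x_n\rightharpoonup p$ and $u_n\to u$ imply $x_n\to p$.
* A convex set $C$ is *boundedly compact* if its bounded subsets are relatively compact. It has the *Kadec–Klee property* if every sequence in $C$ that converges weakly to a boundary point of $C$ converges strongly. See [3, 17] for related criteria.

Boundaries and interiors are always taken in the whole space.

In the other direction, there are counterexamples to strong convergence for averaged mappings [16], subgradient flows [2], proximal iterations [5, 18], alternating projections [19, 20] and Douglas–Rachford splitting [9]. Recent examples treat Cesàro means [6, 7], the Douglas–Rachford method for two sets [10], and FISTA [15]. These use specially chosen data. To our knowledge, it was not known whether failure can occur for every prescribed set or operator that violates the classical conditions.

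We prove that it can. Among consistent problems, strong convergence without regularization is characterized as follows.

| Iteration | Fixed | Arbitrary | Necessary and sufficient condition |
|---|---|---|---|
| $TJ_G$ | averaged $T$ | $G$ | all fixed points of $T$ are tight |
| $TP_D$ | averaged $T$ | $D$ | all boundary points of $Fix(T)$ are tight |
| $J_{\rho B}(I-\rho F)$ | one of $B,F$ | the other | the fixed operator is demiregular |
| CQ | $C$ | $A,Q$ | $C$ is boundedly compact |
| CQ | $C$, injective $A$ | $Q$ | $C$ is boundedly compact, or $A$ is invertible and $C$ is Kadec–Klee |
| projected Landweber | $A\ne0$, $b$ | $C$ | $A$ has closed range and finite-dimensional kernel |
| alternating projections; Douglas–Rachford shadows | $C$ | $D$ | $C$ is Kadec–Klee |

The sufficiency statements use classical arguments; our contribution is necessity. The spiral in the proof goes back to [2, 16, 19], and lifting it by rapidly decreasing heights is Hundal's idea [19]. Since our prescribed datum is arbitrary, we cannot compute the orbit. Instead we compare it with a point moving along the spiral, using only Fejér-type inequalities. This is also why one construction handles several algorithms.

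## 2. Preliminaries

Write $\varphi_T(x)=\|x-Tx\|$. If $T$ is nonexpansive, then $\varphi_T$ is $2$-Lipschitz.

**Lemma 2.1** ([4, 13]).

(i) *If $T$ is nonexpansive, $x_n\rightharpoonup p$ and $\varphi_T(x_n)\to0$, then $Tp=p$.*

(ii) *Resolvents, projections and products of averaged mappings are averaged. So is $I-\rho F$ if $F$ is $\frac1L$-ism and $0<\rho<2/L$.*

(iii) *If $U$ is averaged and has a fixed point, then $\varphi_U(U^nx)\to0$, and $U^nx$ converges weakly to a fixed point.*

(iv) *An $L$-Lipschitz gradient of a convex function is $\frac1L$-ism. The function $\frac12d_Q(Ax)^2$ has the $\|A\|^2$-Lipschitz gradient $A^*(I-P_Q)A$.*

Let $\varphi,\psi\ge0$ be bounded on bounded sets. We write $\varphi\approx\psi$ if on each bounded set there are $K,\theta>0$ with $\varphi\le K\psi^\theta$ and $\psi\le K\varphi^\theta$. This equivalence relation is compatible with sums.

**Lemma 2.2.**

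(i) *If $T_1,T_2$ are averaged and have a common fixed point, then $\varphi_{T_1T_2}\approx\varphi_{T_1}+\varphi_{T_2}$.*

(ii) *If $g\ge0$ is convex, vanishes somewhere and has a Lipschitz gradient, then $g\approx\|\nabla g\|\approx\varphi_{J_{\nabla g}}$.*

*Proof.* (i) Put $U=T_1T_2$ and $y=T_2x$. Nonexpansiveness gives $\varphi_U\le\varphi_{T_1}+\varphi_{T_2}$. For a common fixed point $p$, (1.1) gives

$$\kappa\bigl(\varphi_{T_2}(x)^2+\varphi_{T_1}(y)^2\bigr)\le\|x-p\|^2-\|Ux-p\|^2\le2\|x-p\|\varphi_U(x).$$

Finally, $\varphi_{T_1}(x)\le\varphi_{T_1}(y)+2\varphi_{T_2}(x)$.

(ii) Let $g(p)=0$ and let $\nabla g$ be $L$-Lipschitz. Then $\|\nabla g(x)\|^2\le2Lg(x)\le2L\|x-p\|\,\|\nabla g(x)\|$. For $y=J_{\nabla g}x$ we have $x-y=\nabla g(y)$. Monotonicity and Lipschitz continuity give $\|x-y\|\le\|\nabla g(x)\|\le(1+L)\|x-y\|$. □

**Lemma 2.3.** *Let $T$ be nonexpansive, and let $y_1,\dots,y_m$ have diameter at most $d$ and satisfy $\varphi_T(y_i)\le\delta$. Then $\varphi_T^2\le2d\delta+\delta^2$ on their convex hull.*

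*Proof.* For a convex combination $c=\sum\lambda_iy_i$,

$$\|Tc-c\|^2=\sum\lambda_i\bigl(\|Tc-y_i\|^2-\|c-y_i\|^2\bigr),$$

and $\|Tc-y_i\|\le\|c-y_i\|+\delta$. □

The next two facts are standard; compare [21] for the first.

**Lemma 2.4.** *Let $T$ be nonexpansive.*

(i) *If $Fix(T)$ contains the ball with center $p$ and radius $\delta$, then $\|Ty-p\|^2\le\|y-p\|^2-2\delta\varphi_T(y)$ for all $y$.*

(ii) *If $T$ is strongly convergent and $\sum\|x_{n+1}-Tx_n\|<\infty$, then $\{x_n\}$ converges strongly.*

*Proof.* (i) Expand $\|Ty-p-\delta e\|^2\le\|y-p-\delta e\|^2$, with $e$ a unit vector in the direction of $y-Ty$.

(ii) For $n\ge l$ we have $\|x_n-T^{n-l}x_l\|\le\sum_{i\ge l}\|x_{i+1}-Tx_i\|$. Hence $\{x_n\}$ is Cauchy. □

We now define the spiral. For $i\ge1$ put $m_i=2^{i+10}$ and $\delta_i=\pi/(2m_i)$. Let $e_i\rightharpoonup0$ be unit vectors with

$$|\langle e_i,e_l\rangle|\le\delta_i^2/12\qquad(i<l).\tag{2.1}$$

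Every weakly null sequence of unit vectors has such a subsequence, and (2.1) is inherited by further subsequences. For $k=1+m_1+\dots+m_{i-1}+s$ with $0\le s<m_i$, set

$$c_k=\cos(s\delta_i)e_i+\sin(s\delta_i)e_{i+1},\qquad\varepsilon_k=2\delta_i^2.$$

Define the affine functions

$$\ell_k(x)=\|x-c_{k+1}\|^2-\|x-c_k\|^2=\|c_{k+1}\|^2-\|c_k\|^2-2\langle x,c_{k+1}-c_k\rangle.$$

The numbers $\varepsilon_k$ do not depend on $\{e_i\}$.

**Lemma 2.5.** *We have $\sum\varepsilon_k<1/200$, $\|c_k\|\le5/4$, $\|c_k\|\to1$ and $c_k\rightharpoonup0$. Each $\ell_k$ is $1$-Lipschitz, and*

$$|\ell_k(0)|\le\varepsilon_k,\qquad \ell_k(c_j)\le\varepsilon_k\quad(j\ge k),\qquad\ell_k(c_j)\le1\quad(j<k).$$

*Proof.* First, $\sum\varepsilon_k=\frac{\pi^2}2\sum m_i^{-1}<1/200$. Suppose temporarily that the $e_i$ are orthonormal, and let $k$ belong to the $i$th arc. Then $\ell_k(0)=0$ and $\ell_k(c_k)=2(1-\cos\delta_i)\le\delta_i^2$.

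For $j>k$ we have $\langle c_j,c_{k+1}-c_k\rangle\ge0$, so $\ell_k(c_j)\le0$. On the same arc this follows by comparing angles. On later arcs only the $e_{i+1}$-coordinate contributes, and both of its factors are nonnegative.

Under (2.1), each inner product $\langle c_j,c_l\rangle$ with $j,l\ge k$ differs from its orthonormal value by at most $\delta_i^2/6$. Thus $\ell_k(0)$ and $\ell_k(c_j)$, $j\ge k$, change by at most $\delta_i^2$. This also proves the assertions about $\|c_k\|$, and $c_k\rightharpoonup0$ is clear. The remaining bounds follow from $\|c_{k+1}-c_k\|\le2\delta_i\le1/5$. □

Finally we recall two algorithms. Let $f$ be proper, lower semicontinuous and convex. Let $h$ be convex with a $1/\rho$-Lipschitz gradient, and put

$$U=J_{\rho\partial f}(I-\rho\nabla h).\tag{2.2}$$

FISTA [8] starts from $x_0=z_0$, $t_0=0$, and sets

$$t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\quad x_{n+1}=U\Bigl(x_n+\frac{z_n-x_n}{t_{n+1}}\Bigr),\quad z_{n+1}=x_n+t_{n+1}(x_{n+1}-x_n).$$

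We have $t_{n+1}^2-t_{n+1}=t_n^2$ and $n/2\le t_n\le n$. With $\Phi=f+h$, Lemma 2.3 of [8] states that

$$2\rho\bigl(\Phi(Uy)-\Phi(w)\bigr)\le\|y-w\|^2-\|Uy-w\|^2\qquad(y,w\in H).\tag{2.3}$$

The Douglas–Rachford mapping of two convex sets $C,D$ is the averaged mapping

$$V=\tfrac12\bigl(I+(2P_D-I)(2P_C-I)\bigr)=I-P_C+P_D(2P_C-I).$$

The points $P_CV^nz$ are its *shadows*. Comparing $P_D(2P_Cx-x)$ with $P_Dx$ gives

$$\varphi_V\le3d_C+d_D.\tag{2.4}$$

## 3. Main results

All our necessity statements follow from one theorem.

**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive, and let $p$ be a fixed point that is not tight. Consider the following three cases, each with a prescribed form for a function $g$.*

(a) *There is no further assumption, and $g(x)=\frac12\|(Ax-b)_+\|^2$ for some nuclear $A:H\to\ell^2$ with $0<\|A\|\le1$ and some $b\in\ell^2$.*

(b) *The point $p$ lies on the boundary of $Fix(T)$, and $g=\frac12d_D^2$ for some convex $D\subset H$.*

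(c) *We have $T=P_C$, an injective but not surjective linear operator $A:H\to H_2$ is given, and $g(x)=\frac12d_Q(Ax)^2$ for some convex $Q\subset H_2$.*

*In each case there is a function $g$ of that form, with $g(p)=0$, for which $r=\varphi_T+g$ has the following properties.*

(1) *For every averaged $U$ with $\varphi_U\approx r$ there are an open ball $W$ and $\sigma>0$ such that, whenever $x_0\in W$ and $\sum\|x_{n+1}-Ux_n\|\le\sigma$, neither $\{x_n\}$ nor its Cesàro means converge strongly.*

(2) *If such a $U$ has the form* (2.2), *then FISTA fails to converge strongly from an open ball of initial points.*

(3) *In case* (b) *with $T=P_C$, the Douglas–Rachford iterates for $C,D$ and their shadows fail to converge strongly from an open ball of initial points.*

The statement is invariant under translations and dilations. We may therefore assume that $p=0$, and that $v_i\rightharpoonup0$, $\varphi_T(v_i)\to0$ and $\|v_i\|\ge2$. In case (c) we first replace $v_i$ by $P_Cv_i$, so that $v_i\in C$. By Lemma 2.3 we may shorten each $v_i$ to obtain

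$$v_i\rightharpoonup0,\qquad\|v_i\|=2,\qquad\varphi_T(v_i)\to0.\tag{3.1}$$

Let $\Omega$ be the closed ball of radius $2$ about $0$.

**Lemma 3.2.** *In each case there are a function $g$ of the required form with $g(0)=0$, a spiral $\{c_k\}$, and integers $M_k$ such that, with $N_0=1$, $N_k=M_k^k$ and $\tau_k=N_k^{-k}$, we have $M_k\ge\max\{N_{k-1},1/\varepsilon_k\}$ and*

$$x\in\Omega,\quad r(x)\le1/M_k\quad\Longrightarrow\quad\ell_k(x)\le7\varepsilon_k,\tag{3.2}$$

$$r(c_k)\le\tau_k.\tag{3.3}$$

*Proof.* Put $S=Fix(T)$. In case (b), put $H_2=H$ and $A=I$, and write $Q$ for $D$.

*Step 1: approximate normals in cases* (b) *and* (c). We claim that, after modifying $\{v_i\}$ while preserving (3.1), there are unit vectors $a_m\in H_2$ such that, as $m\to\infty$,

$$\sup_{x\in S\cap\Omega}\langle a_m,Ax\rangle\to0,\qquad\sup_i|\langle a_m,Av_i\rangle|\to0,\qquad\liminf_m\langle a_m,a_l\rangle\ge0\ \text{ for each }l.\tag{3.4}$$

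In case (b), choose $y_m\notin S$ with $y_m\to0$, and let $a_m$ be the unit vector in the direction of $y_m-P_Sy_m$. Then $\langle a_m,x\rangle\le\langle a_m,P_Sy_m\rangle\le\|y_m\|$ for $x\in S$. In case (c), $A^*$ is not bounded below, so we can choose unit vectors with $A^*a_m\to0$. In either case we may assume $a_m\rightharpoonup a$.

If $a\ne0$, replace every $a_m$ by $a/\|a\|$. In case (c) we have $A^*a=0$, and (3.4) holds. In case (b) we have $\langle a,\cdot\rangle\le0$ on $S$. Discard finitely many $v_i$, project the others onto $a^\perp$, and rescale them to norm $2$. The changes tend to zero in norm, so (3.1) and (3.4) hold.

If $a=0$, only the second condition in case (b) remains. Both sequences are weakly null. Selecting terms from them alternately, we obtain subsequences with $|\langle a_m,v_i\rangle|\le2^{-\max\{m,i\}}$. This proves the claim.

*Step 2: the spiral and the constants.* In all three cases, pass to a subsequence such that $e_i=v_i/2$ satisfies (2.1). The points of the $i$th arc lie in $\operatorname{conv}\{0,v_i,v_{i+1}\}$.

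In case (c), fix the spiral now. Then $c_k\in C$. Since $A$ is injective, $A^*$ has dense range. Hence there are affine functions $\tilde\ell_k$ on $H_2$, with Lipschitz constants $L_k\ge1$, such that

$$|\tilde\ell_k(Ax)-\ell_k(x)|\le\varepsilon_k\qquad(x\in\Omega).$$

In cases (a) and (b), put $\tilde\ell_k=\ell_k$ and $L_k=1$. In these two cases the spiral will be fixed at the end of this step, and the following choices do not depend on it.

Put $\tau_0=1$. Given $\tau_{k-1}$, set

$$\omega_k=2^{-k-2}\tau_{k-1}/L_k.$$

In cases (b) and (c), use (3.4) to choose $\nu_k\in\{a_m\}$ with

$$\sup_{x\in S\cap\Omega}\langle\nu_k,Ax\rangle\le\omega_k\varepsilon_k,\quad\sup_i|\langle\nu_k,Av_i\rangle|\le\omega_k\varepsilon_k,\quad\langle\nu_k,\nu_l\rangle\ge-4^{-k}\ (l<k).\tag{3.5}$$

Choose an integer $M_k\ge N_{k-1}$ with

$$1/M_k\le(\omega_k\varepsilon_k)^2/8.\tag{3.6}$$

In cases (b) and (c), take it so large that also

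$$x\in\Omega,\quad\varphi_T(x)\le1/M_k\quad\Longrightarrow\quad\langle\nu_k,Ax\rangle\le2\omega_k\varepsilon_k.\tag{3.7}$$

This is possible, since otherwise weak compactness and Lemma 2.1(i) would give a point of $S\cap\Omega$ violating (3.5). The choice of $M_k$ determines $N_k$ and $\tau_k\le\tau_{k-1}$, and the recursion continues.

In cases (a) and (b), now pass to a subsequence of $\{v_i\}$ whose spiral satisfies

$$\varphi_T(c_k)\le\tau_k/2\qquad(k\ge1).\tag{3.8}$$

Such a subsequence exists by Lemma 2.3 and (3.1), because each selected vector enters only finitely many $c_k$. The inequalities (3.5) persist. In case (c), (3.8) holds because $c_k\in C$.

*Step 3: case* (a). Define

$$g(x)=\frac12\sum_k\omega_k^2\bigl(\ell_k(x)-\varepsilon_k\bigr)_+^2.$$

This has the required form, with $(Ax)_k=\omega_k(\ell_k(x)-\ell_k(0))$ and $b_k=\omega_k(\varepsilon_k-\ell_k(0))$, because $\sum\omega_k\le1$. By Lemma 2.5, $g(0)=0$ and

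$$g(c_j)\le\frac12\sum_{k>j}\omega_k^2\le\tau_j/2.$$

Together with (3.8), this proves (3.3). If $g(x)\le1/M_k$, then (3.6) gives $\ell_k(x)\le2\varepsilon_k$. This proves (3.2).

*Step 4: cases* (b) *and* (c). Define

$$h_k(y)=\langle\nu_k,y\rangle-\omega_k\bigl(\tilde\ell_k(y)-3\varepsilon_k\bigr),\qquad Q=\{y:h_k(y)\ge0\text{ for all }k\}.$$

Each $h_k$ is affine and $2$-Lipschitz. Lemma 2.5 and (3.5) give $h_k(0)\ge0$ and

$$h_k(Ac_j)\ge0\quad(k\le j),\qquad h_k(Ac_j)\ge-\omega_k\ge-2^{-k-2}\tau_j\quad(k>j).$$

In particular $0\in Q$, so $g(0)=0$.

Let $u=\sum_l2^{-l}\nu_l$. Then $\|u\|\le1$, and (3.5) gives $\langle\nu_k,u\rangle\ge2^{-k}-4^{-k}\ge2^{-k-1}$. The slope of $h_k$ along $u$ is therefore at least $2^{-k-1}-\omega_kL_k\ge2^{-k-2}$. Consequently $Ac_j+\tau_ju\in Q$, and $g(c_j)\le\tau_j^2/2$. With (3.8), this proves (3.3).

Now let $x\in\Omega$ and $r(x)\le1/M_k$. By (3.6), $d_Q(Ax)\le\omega_k\varepsilon_k/2$, and so $h_k(Ax)\ge-\omega_k\varepsilon_k$. By (3.7), $\tilde\ell_k(Ax)\le6\varepsilon_k$. Hence $\ell_k(x)\le7\varepsilon_k$. □

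Fix the objects supplied by Lemma 3.2. The next definition contains all that we need from an algorithm.

**Definition 3.3.** Let $q\ge2$ be an integer. A sequence $\{z_n\}_{n\ge0}\subset\Omega$ is *of Fejér type with index $q$* if there are numbers $s_n\ge0$, with $s_0\le1/10$, such that $E_n(c)=\|z_n-c\|^2+s_n$ has the following properties. For every integer $m\ge2$ and all $c,c'\in\Omega$ with $r(c),r(c')\le m^{-q}$:

(F1) $E_n(c)\le E_l(c)+1/m$ whenever $0\le l\le n\le m$;

(F2) there are $n\in[m,m^q]$ and $x\in\Omega$ with $r(x)\le1/m$ and $\langle x-z_n,c'-c\rangle\le1/m$.

**Lemma 3.4.** *If $\{z_n\}$ is of Fejér type with index $q$ and $\|z_0-c_q\|<1/4$, then*

$$\|z_n-c_k\|\le1/2\qquad(k>q,\ N_{k-1}\le n\le N_k).\tag{3.9}$$

*Proof.* Let $k\ge q$. By (3.3), we can apply (F2) with $m=M_k$, $c=c_k$ and $c'=c_{k+1}$. It gives $n_k\in[M_k,N_k]$ and a point $x$ to which (3.2) applies. Therefore

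$$E_{n_k}(c_{k+1})-E_{n_k}(c_k)=\ell_k(z_{n_k})=\ell_k(x)+2\langle x-z_{n_k},c_{k+1}-c_k\rangle\le9\varepsilon_k.$$

Put $n_{q-1}=0$. The integers $n_k$ are nondecreasing because $N_{k-1}\le M_k$. Since $r(c_k)\le N_k^{-q}$, (F1) with $m=N_k$ gives

$$E_n(c_k)\le E_{n_{k-1}}(c_k)+\varepsilon_k\qquad(n_{k-1}\le n\le N_k).$$

Applying these two inequalities alternately, we find for the same $n$ that

$$E_n(c_k)\le E_0(c_q)+10\sum_l\varepsilon_l\le\frac1{16}+\frac1{10}+\frac1{20}<\frac14.$$

Since $n_{k-1}\le N_{k-1}$, this proves (3.9). □

*Proof of Theorem 3.1.* By Lemma 2.5, $\|w-c_k\|^2\to\|w\|^2+1$ for each $w$. Hence

$$\limsup_k\|w_k-c_k\|\le1/2\quad\Longrightarrow\quad\{w_k\}\text{ does not converge strongly}.\tag{3.10}$$

For each algorithm we verify Definition 3.3 with one index $q$ valid for all initial points of norm at most $3/2$. We then take $W$ to be the open ball of radius $1/4$ about $c_q$. Since $m\ge2$, constants in the estimates can be absorbed by increasing $q$.

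(1) We have $U0=0$, because $r(0)=0$. Put $z_n=x_n$, $\xi_n=\|z_{n+1}-Uz_n\|$ and $\sigma=1/100$. Then $z_n\in\Omega$. For $c\in\Omega$,

$$\|z_{n+1}-c\|\le\|z_n-c\|+\varphi_U(c)+\xi_n.$$

Both distances are at most $4$. With $s_n=8\sum_{l\ge n}\xi_l$, it follows that

$$E_{n+1}(c)\le E_n(c)+8\varphi_U(c).\tag{3.11}$$

By (1.1), $\kappa\varphi_U(z_n)^2\le\|z_n\|^2-\|z_{n+1}\|^2+4\xi_n$. Summing shows that some $n\in[m,m^q]$ satisfies

$$\varphi_U(z_n)^2\le\frac3{\kappa(m^q-m)}.\tag{3.12}$$

Since $\varphi_U\approx r$, for large $q$ (3.11) gives (F1), and (3.12) gives (F2) with $x=z_n$.

Thus (3.9) holds. By (3.10), $\{z_{N_k}\}$ does not converge strongly. Since $N_{k-1}/N_k\to0$, (3.10) also applies to the Cesàro means at the times $N_k$.

(2) Since $U0=0$, the point $0$ minimizes $\Phi$, and we may assume $\Phi(0)=0$. Put $s_0=0$ and $s_n=2\rho t_n^2\Phi(x_n)$ for $n\ge1$. Apply (2.3) to the $n$th step with $w=(1-1/t_{n+1})x_n+c/t_{n+1}$, use convexity, and multiply by $t_{n+1}^2$. This gives

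$$E_{n+1}(c)\le E_n(c)+2\rho t_{n+1}\Phi(c).\tag{3.13}$$

Taking $c=0$ yields $\|z_n\|^2+s_n\le9/4$. Moreover,

$$x_n=t_n^{-2}\sum_{l=1}^nt_lz_l,\qquad\sum_{l=1}^nt_l=t_n^2.\tag{3.14}$$

Hence $z_n,x_n\in\Omega$.

Let $c\in\Omega$. By (2.3) with $y=c$ and $w=0$, we have $2\rho\Phi(Uc)\le4\varphi_U(c)$. Also $|E_n(c)-E_n(Uc)|\le8\varphi_U(c)$. Summing (3.13) at $Uc$ gives

$$E_n(c)\le E_l(c)+(16+4n^2)\varphi_U(c)\qquad(l\le n).$$

This proves (F1) for large $q$.

Put $N=m^q$. By (2.3) with $y=w=x_N$, we have $\varphi_U(x_N)^2\le2\rho\Phi(x_N)\le9/N^2$. In the representation (3.14) of $x_N$, the indices $l\le m$ have total weight at most $4m^2/N^2$. Thus $x_N$ is within $16m^2/N^2$ of $\operatorname{conv}\{z_l:m<l\le N\}$, and some $n\in(m,N]$ satisfies

$$\langle x_N-z_n,c'-c\rangle\le64m^2/N^2.$$

This proves (F2), with $x=x_N$, for large $q$.

Since $t_{N_{k-1}}/t_{N_k}\to0$, (3.9) and (3.14) give $\limsup_k\|x_{N_k}-c_k\|\le1/2$. Now (3.10) applies.

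(3) Here $r=d_C+\frac12d_D^2$ and $V0=0$. Put $z_n=V^nz_0$ and $s_n=0$. The estimates (3.11) and (3.12) hold for $V$, and (2.4) gives (F1).

For (F2), take $n$ as in (3.12), and put

$$x=P_Cz_n,\qquad y=P_D(2x-z_n),\qquad b=z_n-x,\qquad b'=2x-z_n-y.$$

Then $x\in\Omega$, $\|x-y\|=\varphi_V(z_n)$ and $r(x)\le\frac12\varphi_V(z_n)^2$. The vector $b$ is normal to $C$ at $x$, and $b'$ is normal to $D$ at $y$. Both have norm at most $2$, and $b+b'=x-y$. Hence

$$\begin{aligned}\langle x-z_n,c'-c\rangle&=\langle b,c-x\rangle+\langle b',c'-y\rangle+\langle b',y-x\rangle-\langle x-y,c'-x\rangle\\&\le2d_C(c)+2d_D(c')+6\varphi_V(z_n).\end{aligned}$$

This proves (F2) for large $q$. Finally, (3.9) and (3.10) apply to $z_{N_k}$. They also apply to its shadow, because $\|P_Cz_{N_k}-c_k\|\le\|z_{N_k}-c_k\|+\tau_k$. □

We now derive the characterizations. With $T=J_{\rho B}(I-\rho F)$, the first one concerns the scheme (1.2) with $\beta_n=0$.

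**Theorem 3.5.** *Let $T$ be averaged, with $Fix(T)\ne\emptyset$.*

(i) *The mapping $TJ_G$ is strongly convergent for every maximal monotone $G$ with $G^{-1}0\cap Fix(T)\neq\emptyset$ if and only if every fixed point of $T$ is tight.*

(ii) *The mapping $TP_D$ is strongly convergent for every convex $D$ meeting $Fix(T)$ if and only if every boundary point of $Fix(T)$ is tight. The same holds for $P_DT$.*

*Proof.* For necessity in (i), take $G=\nabla g$ from case (a) of Theorem 3.1. In (ii), take $D$ from case (b). By Lemma 2.2, each product $U$ in question satisfies $\varphi_U\approx r$, so conclusion (1) applies.

For sufficiency, let $\{x_n\}$ be an orbit of $TJ_G$ or $TP_D$. By Lemmas 2.1 and 2.2, it converges weakly to a common fixed point $p$ of the two factors, and $\varphi_T(x_n)\to0$. If $p$ is tight, then $x_n\to p$.

It remains to treat (ii) when $p$ is an interior point of $Fix(T)$. Put $y_n=P_Dx_n$. Lemma 2.4(i) gives

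$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\delta\|x_{n+1}-y_n\|.$$

Thus $\sum\|y_{n+1}-y_n\|\le\sum\|x_{n+1}-y_n\|<\infty$, and both sequences converge strongly. For the other order, use $(P_DT)^{n+1}=P_D(TP_D)^nT$. □

**Theorem 3.6.** *Fix $L>0$ and $0<\rho<2/L$. Consider pairs consisting of a maximal monotone $B$ and a $\frac1L$-ism $F:H\to H$ with $(F+B)^{-1}0\ne\emptyset$, and put $U=J_{\rho B}(I-\rho F)$.*

(i) *For fixed $B$, the mapping $U$ is strongly convergent for every such $F$ if and only if $B$ is demiregular.*

(ii) *For fixed $F$, the mapping $U$ is strongly convergent for every such $B$ if and only if $F$ is demiregular.*

*In both parts it suffices to test Lipschitz gradients of convex functions.*

*Proof.* Let $x_n=U^nx_0\rightharpoonup p$, and put $u=-Fp\in Bp$. Then $U=T_1T_2$, where $T_1=J_{\rho B}(\cdot+\rho u)$ and $T_2=I-\rho(F+u)$ both fix $p$. By Lemma 2.2, $x_n-T_1x_n\to0$ and $Fx_n\to Fp$. Since

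$$u+\rho^{-1}(x_n-T_1x_n)\in B(T_1x_n),$$

demiregularity of either $B$ or $F$ gives $x_n\to p$.

Conversely, suppose $u_n\in Bx_n$, $u_n\to u$ and $x_n\rightharpoonup p$, but $x_n\not\to p$. For $T=J_{\rho B}(\cdot+\rho u)$ we have $\varphi_T(x_n)\le\rho\|u_n-u\|\to0$. Thus $p$ is a fixed point that is not tight. Take $g$ from case (a) and put $F=L\nabla g-u$. Then $U=T(I-\rho L\nabla g)$.

If instead $Fx_n\to u$ and $x_n\rightharpoonup p$, but $x_n\not\to p$, apply case (a) to $T=I-\rho(F-u)$ and put $B=\rho^{-1}\nabla g-u$. Then $U=J_{\nabla g}T$.

In both cases $Up=p$ and $\varphi_U\approx r$. By Theorem 3.1, $U$ is not strongly convergent. □

**Remark 3.7.** Summable regularization does not remove these obstructions. Let $U=J_{\rho B}(I-\rho F)J_G$ and let $p$ be a solution. The scheme (1.2), with $\beta_n\ge0$, satisfies

$$\|x_{n+1}-Ux_n\|\le\rho\beta_n\bigl(\|x_n-p\|+\|p\|\bigr).$$

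By the discrete Gronwall inequality, these errors are summable if $\sum\beta_n<\infty$. Their sum tends to zero with $\sum\beta_n$, uniformly for bounded initial points.

Hence (1.2) converges strongly for every summable $\{\beta_n\}$ when $U$ is strongly convergent, by Lemma 2.4(ii). On the instances constructed above, it fails from an open ball whenever $\sum\beta_n$ is small enough. This includes a tail of any given summable sequence. The same reasoning applies to the scheme of Theorem 1.2 on the instances below.

## 4. Applications

We call an instance of (**SFP**) *resistant* if it has a solution and each of the following fails to converge strongly from some open ball of initial points:

* the CQ iterates and their Cesàro means, for each $\rho\in(0,2/\|A\|^2)$;
* FISTA with $U=U_\rho$, for each $\rho\in(0,1/\|A\|^2]$.

For a consistent problem, Lemma 2.2 gives

$$\varphi_{U_\rho}\approx d_C+d_Q\circ A\qquad\text{for every admissible }\rho.\tag{4.1}$$

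An instance is therefore resistant whenever the right side is equivalent to a function $r$ supplied by Theorem 3.1.

We first fix $C$ and $A$.

**Theorem 4.1.** *Let $C\subset H_1$ be convex and let $A:H_1\to H_2$ be injective. Suppose that $C$ is boundedly compact, or that $A$ is invertible and $C$ has the Kadec–Klee property. Then $U_\rho$ is strongly convergent for every convex $Q$ meeting $A(C)$ and every $\rho\in(0,2/\|A\|^2)$. In all other cases, some $Q$ makes* (**SFP**) *resistant.*

*Proof.* The iterates $x_n$, $n\ge1$, lie in $C$ and converge weakly to a solution $p$. Convergence is strong if $C$ is boundedly compact, or if $C$ is Kadec–Klee and $p$ is a boundary point.

Suppose that $p$ is an interior point of $C$ and $A$ is invertible. Put $R=I-\rho A^*(I-P_Q)A$. Lemma 2.4(i), applied to $P_C$, gives $\sum\|x_{n+1}-Rx_n\|<\infty$. Moreover,

$$d_{A^{-1}Q}(x)\le\|A^{-1}\|\,d_Q(Ax)\le\rho^{-1}\|A^{-1}\|^2\varphi_R(x).$$

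For $n\ge l$ it follows that $\|R^nx-R^lx\|\le2d_{A^{-1}Q}(R^lx)$, which tends to $0$ as $l\to\infty$. Thus $R$ is strongly convergent, and Lemma 2.4(ii) applies.

Conversely, if $C$ is not boundedly compact, then $P_C$ has a fixed point that is not tight. If $A$ is not surjective, use case (c) of Theorem 3.1. If $A$ is invertible and $C$ is not Kadec–Klee, take $D$ from case (b) and put $Q=A(D)$, so that $d_Q\circ A\approx d_D$. In both cases (4.1) completes the proof. □

If the operator may also vary, linear inequalities suffice.

**Theorem 4.2.** *For a convex set $C$, the CQ mapping is strongly convergent for all consistent choices of $H_2,A,Q$ and all admissible $\rho$ if and only if $C$ is boundedly compact. Otherwise there is a resistant problem of the form*

$$x\in C,\qquad Ax\le b,$$

*where $A:H_1\to\ell^2$ is nuclear and $b\in\ell^2$.*

*Proof.* Sufficiency follows from weak convergence. For necessity, apply case (a) of Theorem 3.1 to $P_C$. For $Q=\{y:y\le b\}$ we have $d_Q(y)=\|(y-b)_+\|$, so (4.1) applies. □

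Next consider the generalized problem studied in [25]:

($\mathbf{GSFP_{CQ}}$) Find $x\in C_1\cap C_2$ such that $Ax\in Q$.

**Theorem 4.3.** *Let $A\ne0$, $S=C_1\cap A^{-1}(Q)\ne\emptyset$ and $0<\rho<2/\|A\|^2$. The following are equivalent.*

(i) *$P_{C_1}(I-\rho A^*(I-P_Q)A)P_{C_2}$ is strongly convergent for every convex $C_2$ meeting $S$.*

(ii) *Every sequence that converges weakly to a boundary point of $S$ and satisfies $d_{C_1}(x_n)+d_Q(Ax_n)\to0$ converges strongly.*

*When $C_1=H_1$, condition* (ii) *is also equivalent to strong convergence of $U_\rho$ for every convex $C$ meeting $A^{-1}(Q)$. If it fails, some $C$ makes* (**SFP**) *resistant.*

*Proof.* Apply Theorem 3.5(ii) to $T=P_{C_1}(I-\rho A^*(I-P_Q)A)$. By (4.1), $Fix(T)=S$, and (ii) says that its boundary points are tight. When $C_1=H_1$, we have $U_\rho=P_CT$. For the last assertion, take $C=D$ from case (b) of Theorem 3.1. □

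In particular, suppose that $S=\{p\}$. Then every admissible $C_2$ is a redundant constraint. Strong convergence survives every redundant constraint exactly when every bounded sequence with vanishing residual converges to $p$. Thus bounded regularity, the sufficient condition of [3], is also necessary in this sense.

Theorem 4.3 also applies to the convexly constrained linear inverse problem:

(**CLIP**) Find $x\in C$ such that $Ax=b$.

**Theorem 4.4.** *Let $A\ne0$, $b\in A(H_1)$ and $0<\rho<2/\|A\|^2$. The projected Landweber iteration*

$$x_{n+1}=P_C\bigl(x_n-\rho A^*(Ax_n-b)\bigr)$$

*converges strongly for every consistent convex constraint $C$ and every initial point if and only if $A$ has closed range and finite-dimensional kernel. Otherwise some $C$ makes the problem resistant.*

*Proof.* The set $A^{-1}\{b\}$ is a proper affine subspace, so all its points are boundary points. Condition (ii) of Theorem 4.3 becomes

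$$v_n\rightharpoonup0,\quad Av_n\to0\quad\Longrightarrow\quad v_n\to0.$$

This holds if $\ker A$ is finite-dimensional and the range is closed, since $A$ is then bounded below on $(\ker A)^\perp$. It fails for an orthonormal sequence in $\ker A$. If the range is not closed, there are unit vectors $v_n\perp\ker A$ with $Av_n\to0$. Their weak cluster points lie in $\ker A\cap(\ker A)^\perp=\{0\}$, so it fails again. □

Our last application is the convex feasibility problem for two sets.

**Theorem 4.5.** *For a convex set $C\subset H$, the following are equivalent.*

(i) *$C$ has the Kadec–Klee property.*

(ii) *$P_CP_D$ is strongly convergent for every convex $D$ meeting $C$.*

(iii) *For every convex $D$ meeting $C$, the Douglas–Rachford shadows $P_CV^nz$ converge strongly for all $z$.*

*Proof.* Theorem 3.5(ii), with $T=P_C$, gives the equivalence of (i) and (ii). Theorem 3.1(3) shows that (iii) implies (i).

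Assume (i), and put $z_n=V^nz$. By [23], the shadows converge weakly to a point $p\in C\cap D$. If $p$ is a boundary point of $C$, they converge strongly. Otherwise Lemma 2.4(i), applied to $2P_C-I$, and convexity of the squared norm give

$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2-2\delta\,d_C(z_n).$$

Thus $\sum d_C(z_n)<\infty$. The formula for $V$ gives $d_D(z_{n+1})\le d_C(z_n)$. By (2.4), $\sum\|z_{n+1}-z_n\|<\infty$, so the iterates and their shadows converge strongly. □

**Remark 4.6.** A convex set with empty interior is Kadec–Klee only if it is boundedly compact. Hence each of the following sets admits a second set for which alternating projections and the Douglas–Rachford method fail to converge strongly:

* the nonnegative cone of $L^2[0,1]$;
* the box $\{0\le x\le1\}$ in $L^2[0,1]$;
* the $\ell^1$-ball in $\ell^2$;
* a hyperplane in an infinite-dimensional space.

For the hyperplane, Theorems 4.1 and 4.5 recover the failures of strong convergence proved in [7, 10, 15, 19]. For the unit ball of an equivalent norm, Theorem 4.5 characterizes the Kadec–Klee property of that norm by the convergence of an algorithm.

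**Remark 4.7.** The characterizations are one-sided. They decide when prescribed data guarantee strong convergence for all choices of the remaining datum, and they do not decide each individual problem.

Injectivity cannot be omitted from Theorem 4.1: if $C=H_1$ and $A$ has finite rank, every CQ orbit is finite-dimensional. We leave open the classification of pairs $(C,A)$ with noninjective $A$. We also leave open the classification of the sets $C$ for which the projected Landweber method converges strongly for all consistent $A$ and $b$.
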